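# Non parametric estimation of the Madogram without complete observations

Claude

*Autonomous unpublished manuscript*

## Résumé (Français)

Les estimateurs hybrides du Madogramme n'apprennent la dépendance qu'à partir des lignes complètes, dont la proportion peut décroître exponentiellement avec le nombre $d$ de stations. Nous construisons des estimateurs de rangs qui exploitent toutes les lignes. Si chaque station est observée avec une probabilité conditionnelle au moins égale à $q>1/2$, un théorème central limite fonctionnel subsiste lorsque $d$ croît comme une puissance de la taille de l'échantillon, même sans aucune ligne complète. Des bornes inférieures montrent que le seuil $1/2$ est optimal.

## Abstract (English)

Hybrid estimators of the Madogram learn dependence from complete rows only. With $d$ stations observed independently with probability $q$, their variance can grow like $q^{-d}$. We construct rank-based estimators that use all $T$ rows, and prove a functional central limit theorem that contains the one known for hybrid estimators.

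Suppose that each station is observed with conditional probability at least $q>1/2$, under an otherwise unknown mechanism independent of the data. The theorem then holds for $d\le T^{1/11}$, even if no row is complete. The asymptotic standard deviation is at most $\sqrt2\,\sigma_0+2$, where $\sigma_0$ is its value for complete data.

The threshold is sharp. For $q<1/2$ and $\log T\ll d\le T^{o(1)}$, the minimax rate is $T^{-q/(2(1-q))+o(1)}$. In fixed dimension, we identify the worst-case cost of an arbitrary law of missing patterns up to a polynomial factor in $d$.

# Introduction

## Context

The Madogram describes the dependence between maxima recorded at several stations, and it determines the Pickands dependence function ([Cooley et al., 2006], [Naveau et al., 2009], [Marcon et al., 2017]). Station records usually have gaps. For two stations with data missing completely at random, Theorem 1 of [Boulin, 2021] gives a functional central limit theorem for estimators built on the hybrid copula of [Segers, 2015]. The strongest extension we know of is that of [Boulin et al., 2022], to any fixed number of stations.

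These estimators use all available values to compute ranks, but they average over complete rows only. If stations fail independently, there are typically no such rows once $d\gg\log T$. Two related lines of work do not cover this situation. The efficiency theory of [Berrett, 2024] supplements a complete dataset with incomplete ones. The high-dimensional copula expansions of [Bücher and Pakzad, 2024] concern complete data and margins of fixed dimension.

Our starting point comes from *lossy population recovery*, the estimation of the law of a binary vector whose entries are erased independently at a known rate. [Dvir et al., 2012] found an unbiased estimator that is bounded when the erasure rate is at most one half. Following [Moitra and Saks, 2013], the optimal exponent beyond one half was obtained by [Polyanskiy et al., 2017]; see also [De et al., 2017]. The threshold and the exponent for binary vectors are due to these authors. Unbiased estimators of a maximum from sampled entries also appear in [Cohen and Kaplan, 2011].

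We apply this idea to the exceedance indicators at all levels simultaneously. The Madogram then requires three new results:

* a functional limit theory with unknown margins and growing dimension;
* an estimator with bias $o(T^{-1/2})$ under an unknown and dependent missing mechanism;
* lower bounds within the class of smooth extreme value copulas, where max-stability might have allowed faster rates.

## Definitions and Notation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Let $X$ be a random vector with margins $F_j$, and put $U_j=F_j(X_j)$. Its copula is of extreme value type (see [Gudendorf and Segers, 2010]):
$$C(u)=\exp\{-\ell(-\log u_1,\dots,-\log u_d)\},\qquad \ell(x)=\mathbb E\max_j x_jW_j,$$
where $W_j\ge0$ and $\mathbb EW_j=1$. For $w\in[0,\infty]^d$ and $0<x<1$, write $x^w=(x^{w_1},\dots,x^{w_d})$ and $c(w)=d^{-1}\sum_j(1+w_j)^{-1}$. The Madogram is
$$\nu(w)=\mathbb E\Big[\max_jU_j^{1/w_j}-\frac1d\sum_jU_j^{1/w_j}\Big]=c(w)-\int_0^1C(x^w)\,dx=c(w)-\frac1{1+\ell(w)}.\tag{1}$$
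The $\lambda$-FMadogram is the case $d=2$, $w=(1/\lambda,1/(1-\lambda))$. The Pickands function is the restriction of $\ell$ to the unit simplex.

Let $X_1,\dots,X_T$ be independent copies of $X$. In row $t$ we observe a *pattern* $O_t\subset[d]$ and the values $X_{tj}$, $j\in O_t$. Station $j$ is observed $T_j$ times, and $\hat F_j$ is the empirical distribution function of these values. Put
$$\hat U_{tj}=\hat F_j(X_{tj}),\quad \hat q_j=T_j/T,\quad \hat q=\min_j\hat q_j,\quad S_t(u)=\{j:U_{tj}>u_j\},\quad L=\log T.$$
Estimators are set to zero if some $T_j$ vanishes. The symbol $\lesssim$ hides a universal constant, and $\lesssim_q$ a constant depending on $q$.

When the patterns are i.i.d. copies of $O\sim P$, write $p=P(O=[d])$ and $q_j=P(j\in O)$. We say that $P$ *dominates* $q$ if $O$ can be coupled with a set $O'\subset O$ that contains each station independently with probability $q$. A sequential coupling shows that this holds whenever $P(j\in O\mid O\cap[j-1])\ge q$ for all $j$.

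When $d$ grows there is no fixed limit space, so we compare processes through bands. For bounded processes $Z,Z'$ on a set $\mathcal W$, let
$$\mathfrak d(Z,Z')=\sup\big|\mathbb E\varphi(\Phi(Z))-\mathbb E\varphi(\Phi(Z'))\big|,\qquad \Phi(z)=\sup_{(w,s)\in I}\{s\,z(w)-b(w,s)\}.$$
The first supremum runs over nonempty $I\subset\mathcal W\times\{-1,1\}$, bounded $b$, and 1-Lipschitz $\varphi:\mathbb R\to[0,1]$. The event $\Phi(Z)\le0$ says that $Z$ stays in a given band, and $\Phi(z)=\|z\|_\infty$ is a special case.

Chapter 1 states the general results. Chapter 2 gives closed formulas for independent stations. Proofs are in Chapter 3, and they use three lemmas proved in Appendices A and B.

# Chapter 1. Non parametric estimation of the Madogram from incomplete rows

## 1.1 Definition of the estimator

Let $A_{jk}$ be the Pickands function of the pair $(X_j,X_k)$. We impose the bivariate assumption of [Boulin, 2021] on each pair.

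**Assumption A.** *(i) The margins $F_j$ are continuous. (ii) Each $A_{jk}$ is continuously differentiable on $(0,1)$.*

For $y>0$ and $s=y/(1+y)$, put $\kappa_{jk}(y)=A_{jk}(s)-sA_{jk}'(s)$ and
$$\omega(h)=\max_{j\ne k}\sup_{y>0}\{\kappa_{jk}(y)-\kappa_{jk}(e^hy)\}.$$
Each $\kappa_{jk}$ is continuous, bounded and nonincreasing, so $\omega(h)\to0$ as $h\to0$. If $s(1-s)A_{jk}''(s)\le K$ for all pairs, then $\omega(h)\le Kh$. For the Gumbel model with parameter $\theta$, we have $\omega(h)\le(\theta-1)h$ in every dimension.

**Assumption B.** *The patterns $(O_t)_{t\le T}$ are independent of $(X_t)_{t\le T}$.*

Since $C(u)=\mathbb P(S_t(u)=\emptyset)$, we need a substitute for $1\{S=\emptyset\}$ that uses only the visible part of $S$.

**Definition 1.** *A* kernel *is a real function $g(O,R)$, defined for $R\subset O\subset[d]$. It may depend on the patterns. Write $g_t(S)=g(O_t,S\cap O_t)$. The associated estimators are*
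$$\hat C_g(u)=\frac1T\sum_{t=1}^Tg_t\big(\{j\in O_t:\hat U_{tj}>u_j\}\big),\qquad \hat\nu_g(w)=c(w)-\int_0^1\hat C_g(x^w)\,dx.$$

Four numbers, all computable from the patterns, describe a kernel:
$$\beta=\max_{S\subset[d]}\Big|\frac1T\sum_tg_t(S)-1\{S=\emptyset\}\Big|,\qquad B=1\vee\max_{t,S}|g_t(S)|,$$
$$V=\max_S\frac1T\sum_tg_t(S)^2,\qquad N=2^{-d}\sum_S\frac1T\sum_tg_t(S)^2.$$

**Definition 2.** *The* optimized kernel *$\hat g$ vanishes on patterns that do not occur and minimizes*
$$J(g)=V+(B+N)/L+\sqrt T\,L\,\beta.$$
*We write $\hat\nu_T=\hat\nu_{\hat g}$.*

The criterion is strictly convex and coercive, so $\hat g$ exists and is unique. Choosing weights by such a worst-case trade-off is the principle of minimax linear estimation ([Donoho, 1994]).

## 1.2 Functional central limit theorem without complete observations

Let $G_j$ be the empirical distribution function of those $U_{tj}$ with $j\in O_t$. Let $\dot C_j=\partial C/\partial u_j$, with the value $0$ when $u_j\in\{0,1\}$. Define
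$$\mathbb L_T(u)=\frac1{\sqrt T}\sum_t\{g_t(S_t(u))-C(u)\}-\sum_j\dot C_j(u)\sqrt T\{G_j(u_j)-u_j\},$$
$$Y_{tj}(w)=\int_0^1\dot C_j(x^w)1\{U_{tj}>x^{w_j}\}dx,\qquad \psi_t(w)=\int_0^1g_t(S_t(x^w))dx+\sum_{j\in O_t}\frac{Y_{tj}(w)}{\hat q_j}.$$
Given the patterns, let $Z_T$ be the tight centered Gaussian process with covariance $T^{-1}\sum_t\mathrm{cov}(\psi_t(w),\psi_t(w'))$, and let $\sigma_T^2(w)$ be its variance. For complete data and the usual estimator, this variance is
$$\sigma_0^2(w)=\mathrm{Var}\Big(\max_jU_{1j}^{1/w_j}-\sum_jY_{1j}(w)\Big).$$

**Proposition 1 (Limit theory for a general kernel).** *Suppose that Assumptions A and B hold, and condition on the patterns. The dimension, copula, patterns and kernel may depend on $T$. Put*
$$r_T=B^{5/4}d^2\{LT^{-1/4}+\omega(T^{-1/4})+\beta\}.$$

*(i) If $r_T\to0$, then $\|\sqrt T(\hat C_g-C)-\mathbb L_T\|_\infty=O_{\mathbb P}(r_T)$.*

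*(ii) If moreover $\sqrt T\beta\to0$ and $Bd^{5/3}L^{2/3}T^{-1/6}\to0$, then $\mathfrak d(\sqrt T(\hat\nu_g-\nu),Z_T)\to0$ on $[0,\infty]^d$.*

*(iii) Let $d$ and $C$ be fixed and $\sqrt T\beta\to0$. Suppose that the empirical law of the patterns converges to $P$ and that the kernel converges to $g_\infty$. Then $\sqrt T(\hat C_g-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to*
$$\mathbb S_{g_\infty}(u)=\sum_O\sqrt{P(O)}\;\mathbb G_O\Big(g_\infty(O,S(u)\cap O)-\sum_{j\in O}\frac{\dot C_j(u)}{q_j}1\{U_j\le u_j\}\Big),$$
*where $S(u)=\{j:U_j>u_j\}$ and the $\mathbb G_O$ are independent $C$-Brownian bridges.*

**Remark 1.** Suppose that $T_c\ge1$ rows are complete, and take $g(O,R)=(T/T_c)1\{O=[d],R=\emptyset\}$. Then $\beta=0$ and $B=V=T/T_c$. For $d=2$, the hybrid estimator of [Boulin, 2021] equals
$$\int_0^1\Big\{\tfrac12\hat C_g(x^{1/\lambda},1)+\tfrac12\hat C_g(1,x^{1/(1-\lambda)})-\hat C_g(x^{1/\lambda},x^{1/(1-\lambda)})\Big\}dx.$$
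Its corrected version replaces the two weights by $(1-\lambda)/2$ and $\lambda/2$ and adds a deterministic function. Both assertions of Theorem 1 there follow from (iii) by continuous mapping, and the patterns no longer need to be i.i.d.

**Lemma 1.** *For every $w$, $\sigma_T(w)\le\sqrt V+\hat q^{-1/2}\{\sigma_0(w)+1/2\}$. If $\beta\le1/4$, then also $\sigma_T(w)\le3d\sqrt V$.*

Call a kernel *$P$-unbiased* if $\mathbb Eg(O,S\cap O)=1\{S=\emptyset\}$ for all $S$. When $p>0$, define the *cost* of $P$ by
$$V^*(P)=\min_{g\ P\text{-unbiased}}\ \max_S\ \mathbb E\,g(O,S\cap O)^2.$$
We have $1\le V^*(P)\le1/p$, and the upper bound corresponds to using complete rows only. We can now state the main result.

**Theorem 1 (Functional central limit theorem without complete observations).** *Suppose that Assumptions A and B hold and that the patterns are i.i.d. with unknown law $P$.*

*(i) Let $d$, $C$ and $P$ be fixed, with $p>0$. There is a kernel $g^*$ attaining $V^*(P)$ such that, in $\ell^\infty([0,\infty]^d)$,*
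$$\sqrt T(\hat\nu_T-\nu)\rightsquigarrow\Big(-\int_0^1\mathbb S_{g^*}(x^w)\,dx\Big)_w.$$
*The standard deviation of this Gaussian limit is at most*
$$\min\Big\{\sqrt{V^*(P)}+\frac{\sigma_0(w)+1/2}{\sqrt{\min_jq_j}},\ 3d\sqrt{V^*(P)}\Big\}.$$

*(ii) Fix $q>1/2$ and $K$. Let $d$, $C$ and $P$ depend on $T$, with $d\le T^{1/11}$, $\omega(h)\le Kh$, and $P$ dominating $q$. Then the distance conditional on the patterns satisfies*
$$\mathfrak d\big(\sqrt T(\hat\nu_T-\nu),Z_T\big)\to0\quad\text{in probability}.$$
*With probability tending to one, $\sigma_T(w)\le\sqrt2\,\sigma_0(w)+2$ for all $w\in[0,\infty]^d$.*

Part (ii) includes independent stations observed with probability $q<1$ and $d\gg\log T$. In that case the probability of having even one complete row is at most $Tq^d\to0$.

## 1.3 Optimality and the threshold one half

No estimator can avoid the cost $V^*(P)$, up to a polynomial factor in $d$. The lower bounds below hold even if $P$ and the margins are known. Throughout this section the patterns are i.i.d. and Assumption B holds.

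**Theorem 2 (Lower bound for an arbitrary mechanism).** *There is a universal $c_0>0$ with the following property. Fix $d$ and $P$ with $p>0$, and let $\bar w=(1/d,\dots,1/d)$. For all large $T$ and every estimator $\tilde\nu$, some extreme value copula satisfying Assumption A gives*
$$\mathbb P\Big(|\tilde\nu-\nu(\bar w)|\ge c_0\sqrt{\frac{V^*(P)}{d^5T}}\Big)\ge\frac14.$$

Put $\gamma(q)=\min\{1/2,\ q/(2(1-q))\}$, and let $\|\cdot\|_\triangle$ be the supremum norm on the unit simplex.

**Theorem 3 (Minimax exponent).** *Fix $q\in(0,1)$.*

*(i) Suppose that the margins are continuous, $P$ dominates $q$, and $dL\le T$. Let $\tilde g$ minimize $\beta+B\sqrt{dL/T}$. With probability tending to one, uniformly in $d$, $C$ and $P$,*
$$\|\hat\nu_{\tilde g}-\nu\|_\triangle\lesssim_q(dL/T)^{\gamma(q)}.$$

*(ii) Let the stations be observed independently with probability $q<1/2$, and let $d/L\to\infty$. For every $\epsilon>0$, all large $T$ and every estimator $\tilde\nu$, some extreme value copula satisfying Assumption A with $\omega(h)\le h$ gives*
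$$\mathbb P\big(\|\tilde\nu-\nu\|_\triangle\ge T^{-\gamma(q)-\epsilon}\big)\ge1/4.$$

For $q\ge1/2$, Theorem 2 applied to two stations gives a lower bound of order $T^{-1/2}$. Hence, for every $q$, the minimax rate is $T^{-\gamma(q)+o(1)}$ whenever $\log T\ll d\le T^{o(1)}$. It is attained without knowledge of $q$.

# Chapter 2. Study of independent stations

In this chapter the patterns are i.i.d. and the events $\{j\in O\}$ are independent, so that $p=\prod_jq_j$. We assume $p>0$.

## 2.1 Closed formula for the cost

**Proposition 2 (Cost of independent gaps).** *We have*
$$V^*(P)=\prod_{j:\,q_j<1/2}\frac1{4q_j(1-q_j)}.$$

Stations observed at least half of the time therefore do not contribute to the cost.

For comparison, take the independence copula and $w=\bar w$. The limit of a hybrid estimator, with or without endpoint correction, contains the independent component $p^{-1/2}\mathbb G_{[d]}(\max_jU_j^d+a(U))$, where $a$ is a sum of univariate functions. The variable $\max_jU_j^d$ is uniform. Its conditional mean given $U_j$ is a constant plus $U_j^{2d-1}/(2-1/d)$, with variance $1/\{4(4d-1)\}$. The hybrid variance is thus at least
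$$\frac1p\Big(\frac1{12}-\frac d{4(4d-1)}\Big)\ge\frac1{84p},$$
and the expression in parentheses equals $\sigma_0^2(\bar w)$. For $40$ stations with $q_j=3/4$, the hybrid variance exceeds $1000$. The variance in Theorem 1(i) is below $4$.

## 2.2 An explicit estimator

The program in Definition 2 has size exponential in $d$. For independent stations it can be avoided. Take the kernel of [Dvir et al., 2012] with estimated frequencies,
$$g(O,R)=\prod_{j\in R}(1-1/\hat q_j).$$
For $w\in(0,\infty)^d$, sort the values $\hat U_{tj}^{1/w_j}$, $j\in O_t$, as $M_{t1}\ge M_{t2}\ge\cdots$, and let $j(t,k)$ be the station giving $M_{tk}$. Telescoping the product gives
$$\hat\nu_g(w)=\frac1T\sum_t\sum_{k\le|O_t|}\frac{M_{tk}}{\hat q_{j(t,k)}}\prod_{i<k}\Big(1-\frac1{\hat q_{j(t,i)}}\Big)-\frac1d\sum_j\frac{w_j}{1+w_j}.$$
When all frequencies equal $1/2$, the unobserved maximum of a row is replaced by $2(M_{t1}-M_{t2}+M_{t3}-\cdots)$.

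**Proposition 3 (Limit theorem up to the threshold).** *Suppose that Assumptions A and B hold, with all $q_j\ge1/2$, $d\le T^{1/11}$ and $\omega(h)\le Kh$ for a fixed $K$. There are centered Gaussian processes $Z_T^*$, with standard deviation at most $\sqrt2\,\sigma_0(w)+3$, such that $\mathfrak d(\sqrt T(\hat\nu_g-\nu),Z_T^*)\to0$ unconditionally. Their covariance is that of (3.5) below.*

# Chapter 3. Proofs

## 3.1 Proofs in the general case

In this section the patterns are fixed. If $\beta\le1/4$, the average of $g_t(\emptyset)-g_t(\{j\})$ is at least $1/2$. Its terms vanish unless $j\in O_t$, so it is at most $2B\hat q_j$ and, by Cauchy–Schwarz, at most $2\sqrt{V\hat q_j}$. Hence
$$1/\hat q\le\min(4B,16V).\tag{3.1}$$

**Proof of Proposition 1.** *(i)* We follow the classical scheme for Stute's representation (see [Segers, 2012]) and track the kernel and the dimension. Put $\varepsilon=\sqrt{L/(T\hat q)}$. Since $r_T\to0$, we eventually have $d\le T$, (3.1) and $\varepsilon\le1$.

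*Margins.* Let $Q_j(u)$ be the $\lfloor T_ju\rfloor$-th smallest of the observed $U_{tj}$, or $0$ if this index is $0$. With $Q(u)=(Q_j(u_j))_j$, almost surely
$$\hat C_g(u)=T^{-1}\sum_tg_t(S_t(Q(u))).$$
By Lemma B.1 in dimension one, with probability at least $1-dT^{-3}$,
$$|G_j(v)-v-G_j(v')+v'|\lesssim\varepsilon\sqrt{|v-v'|}+\varepsilon^2\quad\text{for all }j,v,v'.$$
Write $\delta_j=Q_j(u_j)-u_j$ and $\bar u_j=u_j\wedge(1-u_j)$. We have $|G_j(Q_j(u_j))-u_j|\le1/T_j$. Taking $v=Q_j(u_j)$ and $v'\in\{0,1\}$ gives $|\delta_j|\lesssim\varepsilon\sqrt{\bar u_j+|\delta_j|}+\varepsilon^2$. Solving this inequality, and then taking $v'=u_j$, we obtain
$$|\delta_j|\lesssim\varepsilon\sqrt{\bar u_j}+\varepsilon^2,\qquad|\delta_j+G_j(u_j)-u_j|\lesssim\varepsilon^{3/2}.\tag{3.2}$$
The Dvoretzky–Kiefer–Wolfowitz inequality also gives $\mathbb E\Gamma\lesssim d/\sqrt{\hat q}$ for $\Gamma=\sqrt T\sum_j\sup_u|\delta_j|$.

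*Decomposition.* Write
$$T^{-1}\sum_tg_t(S_t(v))=C(v)+b(v)+T^{-1/2}\alpha(v),\tag{3.3}$$
with $\alpha$ centered. The bias $b(v)$ is the expectation of a function of $S_1(v)$ bounded by $\beta$. Thus $|b|\le\beta$ and $|b(v)-b(v')|\le2\beta\|v-v'\|_1$, so that
$$\sqrt T\,|b(Q(u))-b(u)|\le2\beta\Gamma.$$
By Lemma B.1 and (3.2), with probability tending to one,
$$\sup_u|\alpha(Q(u))-\alpha(u)|\lesssim B\big(d\sqrt{L\varepsilon}+dL/\sqrt T\big).$$

*Expansion of the copula.* Take $h=T^{-1/4}$. If $|\delta_j|>h\bar u_j$, then (3.2) implies $|\delta_j|\lesssim\varepsilon^2/h$. Lemma A.1 and the second part of (3.2) therefore yield
$$\sqrt T\Big|C(Q(u))-C(u)+\sum_j\dot C_j(u)\{G_j(u_j)-u_j\}\Big|\lesssim d\sqrt T\Big(\frac{\varepsilon^2}h+\varepsilon^{3/2}\Big)+d\{h+\omega(h)\}\Gamma.$$
Since $\varepsilon^2\le4BL/T$ and $\Gamma=O_{\mathbb P}(d\sqrt B)$, each of the last three bounds is $O_{\mathbb P}(r_T)$.

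*(ii)* Integrating (i) along $x^w$ gives, uniformly in $w$,
$$\sqrt T(\hat\nu_g-\nu)=-T^{-1/2}\sum_t(\psi_t-\mathbb E\psi_t)+o_{\mathbb P}(1).$$
Put $m(U,v)=U^{(1-v)/v}$ for $v\in[0,1]$, so that $U^{1/w_j}=m(U,v_j)$ with $v_j=w_j/(1+w_j)$. If $w$ is finite and $w_j>0$, then $\dot C_j(x^w)=\dot\ell_j(w)x^{a}$ with $a=\ell(w)-w_j\ge0$, and
$$Y_{tj}(w)=\frac{\dot\ell_j(w)}{1+a}\,U_{tj}^{(1+a)/w_j}.$$
Otherwise $Y_{tj}(w)=0$. So $\psi_t(w)$ is the value, at a deterministic point $(v,v',z)\in[0,1]^{3d}$ depending on $w$, of
$$\int_0^1g_t(\{j:m(U_{tj},v_j)>x\})\,dx+\sum_{j\in O_t}\frac{z_j}{\hat q_j}m(U_{tj},v_j').$$
Changing $v_j$ changes the integral by at most $2B$ times the change in $m(U_{tj},v_j)$.

With $y=-\log U$, we have $0\le\partial_vm\le2(y+1/y)$. Increments of $m$ over intervals of length $\delta$ are thus at most $\sqrt{2\delta(y+1/y)}$, whose expectation is $\lesssim\sqrt\delta$. By (3.1), Lemma B.2 applies to the centered processes with $k=3d$ and $M\lesssim Bd$. This proves (ii).

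*(iii)* Here $B$ is bounded, so $r_T\to0$, and $q_j>0$ by (3.1). Group the rows by pattern. Up to $O(\sqrt T\beta)$, $\mathbb L_T$ is given by the formula for $\mathbb S_{g_\infty}$ with the empirical frequencies, the current kernel, and the independent empirical processes of the groups.

Each integrand is a linear combination of the indicators $1\{S(u)=S\}$, with bounded coefficients that converge uniformly in $u$. These are indicators of rectangles, which form a Donsker class. Groups with vanishing frequency contribute $o_{\mathbb P}(1)$. The continuous mapping theorem concludes. $\square$

**Proof of Lemma 1.** By Jensen's inequality, the first term of $\psi_t$ has average second moment at most $V$.

Each $Y_{tj}$ is nondecreasing in $U_{tj}$, and the bivariate margins of $C$ lie above the independence copula. Hoeffding's covariance formula gives $\mathrm{cov}(Y_{1j},Y_{1k})\ge0$. If $\hat q_{jk}$ is the frequency of $\{j,k\}\subset O_t$, the second term therefore has average variance
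$$\sum_{j,k}\frac{\hat q_{jk}}{\hat q_j\hat q_k}\mathrm{cov}(Y_{1j},Y_{1k})\le\frac1{\hat q}\mathrm{Var}\Big(\sum_jY_{1j}\Big).$$
A variable in $[0,1]$ has standard deviation at most $1/2$. Hence that of $\sum_jY_{1j}$ is at most $\min(\sigma_0+1/2,\,d/2)$. Minkowski's inequality and (3.1) conclude. $\square$

## 3.2 Construction of the kernels

We may use functions $g_t(S)$ of $S\cap O_t$ that differ between rows with the same pattern. Indeed, averaging over such rows preserves $\beta$ and does not increase $B$, $V$ or $N$.

If $P$ dominates $q$, we may also use the coupled sets $O_t'\subset O_t$, because the minimal values of our criteria depend on $(O_t)$ alone. Put $\rho=(1-q)/q$. Since $1-q-q\rho=0$,
$$\mathbb E(-\rho)^{|S\cap O'|}=1\{S=\emptyset\},\qquad\mathbb E\rho^{2|S\cap O'|}=\rho^{|S|}.\tag{3.4}$$
On the realized patterns, the kernel in (3.4) has a bias of order $T^{-1/2}$. The next lemma removes this bias at a negligible price.

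**Lemma 2.** *Fix $q\in(1/2,1)$. If $P$ dominates $q$ and $d\le T^{1/11}$, then $J(\hat g)\le1+o_{\mathbb P}(1)$.*

**Proof.** Split the rows into two halves. For a half $H$, let
$$r_H(S)=|H|^{-1}\sum_{t\in H}(-\rho)^{|S\cap O_t'|}-1\{S=\emptyset\}.$$
Here $\rho<1$ and $r_H(\emptyset)=0$. There are at most $e^{\min(kL,d)}$ sets of size $k$. By (3.4), Bernstein's inequality and a union bound, with probability tending to one,
$$|r_H(S)|\lesssim\sqrt{\rho^{|S|}|S|L/T}+(d+L)/T\quad\text{for all }S.$$

Put $m=\lceil\sqrt L\rceil$ and $f_H(S)=r_H(S)1\{|S|\le m\}$. Since $\rho^m$ decreases faster than any power of $L$, we have $\|r_H-f_H\|_\infty=o(T^{-1/2}L^{-1})$. Define
$$h_H(R)=\sum_{S\subset R}q^{-|S|}(-\rho)^{|R|-|S|}f_H(S).$$
By independence and (3.4), for every $S_0$,
$$\mathbb E_{O'}h_H(S_0\cap O')=\sum_{S\subset S_0}f_H(S)\,\mathbb E(-\rho)^{|(S_0\setminus S)\cap O'|}=f_H(S_0).$$
Let $a=2q-1\in(0,1)$. We have $|f_H(S)|\le\|f_H\|_\infty a^{|S|-m}$ and $a/q+\rho=1$. The binomial formula then gives
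$$\|h_H\|_\infty\le a^{-m}\|f_H\|_\infty\le T^{-1/2+o(1)}.$$

Each half now corrects the other. For $t\notin H$, set
$$g_t(S)=(-\rho)^{|S\cap O_t'|}-\frac{|H|}{|H^c|}h_H(S\cap O_t').$$
Then $B$, $V$ and $N$ are at most $1+o(1)$, and
$$\frac1T\sum_tg_t(S)-1\{S=\emptyset\}=\sum_H\frac{|H|}T\Big\{r_H(S)-\frac1{|H^c|}\sum_{t\notin H}h_H(S\cap O_t')\Big\}.$$
Condition on the rows of $H$, and apply Hoeffding's inequality to all $2^d$ sets. With probability tending to one, the inner average differs from $f_H(S)$ by $\lesssim\|h_H\|_\infty\sqrt{(d+L)/T}$, uniformly in $S$. Thus $\beta=o(T^{-1/2}L^{-1})$, and $J(g)\le1+o(1)$. $\square$

**Proof of Theorem 1.** *(i)* Consider kernels that vanish outside the support of $P$. Let $V_P$, $B_P$ and $N_P$ be the population versions of $V$, $B$ and $N$. Among the $P$-unbiased kernels with $V_P=V^*(P)$, the strictly convex function $B_P+N_P$ has a unique minimizer $g^*$.

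Almost surely, the empirical law $\hat P$ of the patterns satisfies $\hat P-P=o(1/L)$. The kernel $g^*(O,R)P(O)/\hat P(O)$ has $\beta=0$, so
$$J(\hat g)\le V^*(P)+(B_P+N_P)(g^*)/L+o(1/L).$$
It follows that $\beta(\hat g)=O(T^{-1/2}L^{-1})$. Also $\hat g$ is bounded, because $\hat P(O)\hat g(O,R)^2\le V(\hat g)$.

Changing $\hat g([d],\cdot)$ by $o(1/L)$ makes it $P$-unbiased. Hence $V(\hat g)\ge V^*(P)-o(1/L)$. Every limit point of $\hat g$ is therefore $P$-unbiased, attains $V^*(P)$, and has $B_P+N_P$ no larger than $g^*$ has. So $\hat g\to g^*$ almost surely.

Proposition 1(iii) gives conditional weak convergence to a limit that does not depend on the realized patterns. Dominated convergence removes the conditioning. Lemma 1 bounds the variance.

*(ii)* We may assume $q<1$. By Lemma 2 and Hoeffding's inequality, with probability tending to one,
$$V\le5/4,\qquad B\le2L,\qquad\beta\le2T^{-1/2}L^{-1},\qquad\hat q\ge1/2.$$
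Along any sequence of such configurations, Proposition 1(ii) applies, since $2/11<1/4$ and $5/33<1/6$. Lemma 1 gives $\sigma_T\le\sqrt{5/4}+\sqrt2(\sigma_0+1/2)\le\sqrt2\sigma_0+2$. $\square$

**Proof of Theorem 3(i).** We may assume $q\le1/2$, so that $\rho\ge1$. Put $\tau=\sqrt{dL/T}$. There is a function $G$ on $\{0,\dots,d\}$ such that
$$\max_{k\le d}|\mathbb EG(\mathrm{Bin}(k,q))-1\{k=0\}|+\tau\|G\|_\infty\le\tau^{1/\rho}.$$

This follows from Proposition 9 of [Polyanskiy et al., 2017], whose argument we recall. By linear programming duality, the minimum of the left side is the largest value of $f(0)$ over real polynomials of degree at most $d$ such that the coefficients of $f(z)$ and of $f(1-q+qz)$ have $\ell^1$ norms at most $1$ and $\tau$. For such $f$, the function $f((\zeta-1)/(\zeta+1))$ is bounded by $1$ on $\mathrm{Re}\,\zeta\ge0$ and by $\tau$ on $\mathrm{Re}\,\zeta=\rho$. The three-lines theorem at $\zeta=1$ gives $|f(0)|\le\tau^{1/\rho}$.

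Apply Hoeffding's inequality to $g_t(S)=G(|S\cap O_t'|)$ for all $S$. With probability tending to one, this kernel, and hence $\tilde g$, has $\beta+B\tau\lesssim\tau^{1/\rho}$. Moreover $\hat q\ge q/2$ with probability tending to one.

Relations (3.2) and (3.3) use no smoothness. Together with Lemma B.1 and the Lipschitz property of $C$, they give
$$|\hat C_{\tilde g}(u)-C(u)|\lesssim_q\beta+B\tau+\sqrt{L/T}\sum_j\sqrt{1-u_j}.$$
For $w$ in the simplex, $\sum_j\sqrt{1-x^{w_j}}\le\sqrt{d\log(1/x)}$. Integration in $x$ concludes. $\square$

## 3.3 Proofs of the lower bounds

We use a smoothed version of the shock model of [Marshall and Olkin, 1967]. Let $\mu$ be a measure on the nonempty subsets of $[d]$ whose *margins* $\sum_{S\ni j}\mu(S)$ all equal $1$. Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[1-\eta,1+\eta]$, with $0<\eta\le1$.

Take a Poisson process of points $(s,S,\xi)$, $s>0$, with intensity $ds\otimes\mu\otimes\mathrm{law}(\xi)$. Put $\zeta_j=\min\{s/\xi_j:j\in S\}$ and $U_j=e^{-\zeta_j}$. The void probabilities show that $U$ follows the extreme value copula with
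$$\ell_\mu(x)=\sum_S\mu(S)\,\mathbb E\max_{j\in S}x_j\xi_j.$$
For this copula,
$$\kappa_{jk}(y)=\sum_{S\ni j,\,k\notin S}\mu(S)+\sum_{S\ni j,k}\mu(S)\,\mathbb E[\xi_j1\{y\xi_k<\xi_j\}].$$
The density of $\log\xi_k$ is at most $1/\eta$. Hence Assumption A holds with $\omega(h)\le h/\eta$.

For a signed measure $\Delta$, let $\Delta_O$ be its image under $S\mapsto S\cap O$. For $\mu$ of full support, put
$$\chi(\Delta)=\mathbb E\sum_{\emptyset\ne R\subset O}\Delta_O(R)^2/\mu_O(R).$$

**Lemma 3.** *Suppose that $\Delta$ has zero margins, $\mu+\Delta\ge0$, and $T(3+2\log d)\chi(\Delta)\le1/2$. Let $w$ belong to the simplex. Under $\mu$ or under $\mu+\Delta$, any estimator of $\nu(w)$ errs by at least $|\ell_{\mu+\Delta}(w)-\ell_\mu(w)|/8$ with probability at least $1/4$.*

**Proof.** Given $O$, keep the points $(s,S\cap O,\xi)$ with $S\cap O\ne\emptyset$, and cut time into unit blocks. The blocks are i.i.d. Since $x\log(x/y)-x+y\le(x-y)^2/y$, the Kullback–Leibler divergence per block is at most $\sum_{R\ne\emptyset}\Delta_O(R)^2/\mu_O(R)$.

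Because $\xi_j\le2$, the integer $n=\lceil2\max_{j\in O}\zeta_j\rceil$ is a stopping time, and the first $n$ blocks determine the observed row. The $\zeta_j$ are standard exponential, so $\mathbb En\le3+2\log d$.

Wald's identity for the log-likelihood ratio and the data processing inequality bound the divergence per row by $(3+2\log d)\chi(\Delta)$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. By (1) and $\ell(w)\le1$, the two values of $\nu(w)$ differ by at least $|\ell_{\mu+\Delta}(w)-\ell_\mu(w)|/4$. Le Cam's two-point argument concludes. $\square$

**Proof of Theorem 2.** We use the duality between linear estimators and two-point bounds, in the spirit of [Polyanskiy and Wu, 2019].

*Choice of $\mu$.* By the minimax theorem, there is a probability $\pi$ on the subsets of $[d]$ such that
$$\sum_S\pi(S)\mathbb Eg(O,S\cap O)^2\ge V^*(P)\quad\text{for every $P$-unbiased }g.$$
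For $|S|\ge2$, with indices modulo $d$, put
$$\mu(S)=\tfrac14\pi(S)+\tfrac18\,2^{-d}+\tfrac1{16}\#\{j:S=\{j,j+1\}\}.$$
These sets contribute at most $1/2$ to each margin. Complete the margins to $1$ with singletons. Then $\mu(\{j\})\ge1/2$, and $\mu\ge\pi/4$ on nonempty sets.

*Least favorable direction.* Since $p>0$, $\chi$ is a positive definite quadratic form on the measures with zero margins. Let $\Delta^*$ represent the functional $\Delta\mapsto\sum_S\Delta(S)$ for this form, and put $\sigma^2=\chi(\Delta^*)=\sum_S\Delta^*(S)$.

Set $h(O,R)=\Delta^*_O(R)/\mu_O(R)$ for $R\neq\emptyset$, and $h(O,\emptyset)=0$. Abbreviate $h_S=h(O,S\cap O)$. Then $\sum_S\mu(S)\mathbb Eh_S^2=\sigma^2$, and $\sum_S\Delta(S)(\mathbb Eh_S-1)=0$ whenever $\Delta$ has zero margins. So there are numbers $a_j$ with
$$\mathbb Eh_S=1+\sum_{j\in S}a_j\qquad(S\ne\emptyset).$$

*Comparison with the cost.* The variable $h_{\{j\}}$ vanishes unless $j\in O$, so $|1+a_j|\le\sigma\sqrt{2q_j}$. The variable $h_{\{j\}}+h_{\{j+1\}}-h_{\{j,j+1\}}$ also vanishes unless $j\in O$. It has mean $1$ and $L^2$ norm at most $7\sigma$, so $1\le7\sigma\sqrt{q_j}$. It follows that $|a_j|\le9\sigma\sqrt{q_j}$.

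The kernel $g(O,R)=1-h(O,R)+\sum_{j\in R}a_j/q_j$ is $P$-unbiased. Bounding its norm in $L^2(\pi\otimes P)$ gives
$$\sqrt{V^*(P)}\le1+2\sigma+9d\sigma\le14d\sigma.$$

*Conclusion.* Choose $\eta$ so small that $\sum_S\Delta^*(S)\mathbb E\max_{j\in S}\xi_j\ge\sigma^2/2$. Take
$$\Delta=\frac{\Delta^*}{\sigma\sqrt{2T(3+2\log d)}}.$$
Lemma 3 applies for large $T$, and
$$|\ell_{\mu+\Delta}(\bar w)-\ell_\mu(\bar w)|\ge\frac{\sigma}{2d\sqrt{2T(3+2\log d)}}\gtrsim\sqrt{\frac{V^*(P)}{d^5T}}.\qquad\square$$

**Proof of Theorem 3(ii).** We use the first $D=\min(d,\lceil L^2\rceil)$ stations and make the others independent. Below, $O$ denotes the pattern restricted to $[D]$. Take $\eta=1$, and let $w$ be uniform on $[D]$. Fix $q'\in(q,1/2)$ and $a>q'/(1-q')$, and put $r=\lceil\sqrt{aDL}\rceil$. Then $r\to\infty$ and $r/D\to0$.

Let $P_r(s)=\frac1{r!}\frac{d^r}{ds^r}\{s^r(1-s)^r\}$ be the shifted Legendre polynomial. It satisfies $P_r(0)=1$ and $\int_0^1P_r^2=1/(2r+1)$. For $S\subset[D]$, define
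$$\mu(S)=2\int_0^1s^{|S|}(1-s)^{D-|S|}ds,\qquad\Delta(S)=2\int_0^1s^{|S|}(1-s)^{D-|S|}P_r(s)\,ds.$$
The values at $\emptyset$ serve only in computations. The margins of $\mu$ equal $1$. By orthogonality, $\Delta$ has zero margins and zero total mass, counting $\emptyset$. The measures $\mu_O$ and $\Delta_O$ are given by the same formulas with $|O|$ in place of $D$.

*Information.* Let $b_{m,k}(s)=\binom mks^k(1-s)^{m-k}$. The Bernstein–Durrmeyer operator
$$\mathcal D_mf=(m+1)\sum_kb_{m,k}\int_0^1b_{m,k}f$$
is self-adjoint and does not increase the degree of polynomials. It multiplies the coefficient of $s^r$ in a polynomial of degree $r$ by
$$\vartheta(m)=\prod_{i=0}^{r-1}\frac{m-i}{m+2+i}.$$
Hence $\mathcal D_mP_r=\vartheta(m)P_r$, as in [Derriennic, 1981]. For $|O|=m$,
$$\sum_{R\subset O}\frac{\Delta_O(R)^2}{\mu_O(R)}=2(m+1)\sum_k\Big(\int_0^1b_{m,k}P_r\Big)^2=\frac{2\vartheta(m)}{2r+1}\le\vartheta(m).$$

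Take $m=D$. The sets of any given size have total $\mu$-mass $2/(D+1)$, so $|\Delta|\le\sqrt{D\vartheta(D)}\,\mu$. Thus $\tilde\Delta=\Delta/\sqrt{D\vartheta(D)}$ satisfies $\mu+\tilde\Delta\ge0$.

The function $\vartheta$ is nondecreasing, and $\log\vartheta(m)=-(1+o(1))r^2/m$ when $r/m\to0$. In particular $\vartheta(D)=T^{-a+o(1)}$. Hoeffding's inequality for $|O|$ gives
$$D\chi(\tilde\Delta)\le\frac{\vartheta(\lfloor q'D\rfloor)}{\vartheta(D)}+e^{-2(q'-q)^2D}\le T^{-a(1-q')/q'+o(1)}+o(1/T)=o(1/T).$$
So Lemma 3 applies in dimension $D$.

*Separation.* Let $f(z)=\sum_S\Delta(S)z^{|S|}$. Integrating by parts $r$ times gives, for $0\le y\le1$,
$$f(1-y)=2\int_0^1(1-sy)^DP_r(s)\,ds=2\binom Dry^r\int_0^1(1-sy)^{D-r}s^r(1-s)^rds\ge y^rf(0).$$
Moreover $f(0)=2\mathcal D_DP_r(0)/(D+1)=2\vartheta(D)/(D+1)$. Since $\mathbb E\max_{j\in S}\xi_j=2\int_0^1(1-z^{|S|})dz$ and $f(1)=0$,
$$|\ell_{\mu+\tilde\Delta}(w)-\ell_\mu(w)|=\frac{2\int_0^1f}{D\sqrt{D\vartheta(D)}}\ge\frac{4\sqrt{\vartheta(D)}}{D^{3/2}(D+1)(r+1)}=T^{-a/2+o(1)}.$$
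It remains to choose $q'$ and $a$ with $a/2<\gamma(q)+\epsilon$. $\square$

## 3.4 Proofs for independent stations

**Proof of Proposition 2.** Define $s_j$ and $f_j:\{0,1\}\to\mathbb R$ as follows.

* If $q_j\ge1/2$, let $s_j=0$, $f_j(0)=1$ and $f_j(1)=1-1/q_j$.
* If $q_j<1/2$, let $s_j=(1-2q_j)/(2-2q_j)$ and $f_j(0)=-f_j(1)=1/(2q_j)$.

Put
$$g(O,R)=\prod_{j\in O}f_j(1\{j\in R\})\prod_{j\notin O}\{(1-s_j)f_j(0)+s_jf_j(1)\}.$$
For fixed $S$ and $R=S\cap O$, the $j$-th factor has mean $1\{j\notin S\}$. Its second moment is at most $1$ if $q_j\ge1/2$, and equals $1/\{4q_j(1-q_j)\}$ otherwise. This proves the upper bound.

Now let $S$ be independent of $O$ and contain each $j$ independently with probability $s_j$. With $f(S)=\prod_jf_j(1\{j\in S\})$, we have $g=\mathbb E[f(S)\mid O,S\cap O]$. Every $P$-unbiased kernel $g'$, including $g$, therefore satisfies
$$\mathbb E[g'g]=\mathbb E[g'f(S)]=\mathbb P(S=\emptyset)f(\emptyset)=\prod_{j:\,q_j<1/2}\frac1{4q_j(1-q_j)}.$$
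By Cauchy–Schwarz, $\mathbb Eg'^2$ is at least this product. $\square$

**Proof of Proposition 3.** Write $g^a(R)=\prod_{j\in R}(1-1/a_j)$, $\mathbf q=(q_j)$ and $\hat{\mathbf q}=(\hat q_j)$. We have $\|\hat{\mathbf q}-\mathbf q\|_1=O_{\mathbb P}(d/\sqrt T)$. On the segment between these vectors, the $j$-th factor is at most $1+O(|\hat q_j-q_j|)$ in absolute value. So $g^a$ and its first two partial derivatives in $a$ are bounded by a constant there, with probability tending to one. Uniformly in $R$,
$$g^{\hat{\mathbf q}}=g^{\mathbf q}+\sum_j(\hat q_j-q_j)\partial_jg^{\mathbf q}+O_{\mathbb P}(d^2/T).$$

Since $\mathbb Eg^a(S\cap O)=\prod_{j\in S}(1-q_j/a_j)$, the kernel $g^{\mathbf q}$ is $P$-unbiased, and $\mathbb E\partial_jg^{\mathbf q}(S\cap O)=1\{S=\{j\}\}/q_j$. Hoeffding's inequality over all $S$ gives $\beta=O_{\mathbb P}(d/\sqrt T)$, so Proposition 1(i) applies. By Lemma B.1, uniformly in $j$ and $u$,
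$$T^{-1}\sum_t\partial_jg^{\mathbf q}(S_t(u)\cap O_t)=\mathbb P(S_1(u)=\{j\})/q_j+O_{\mathbb P}(\sqrt{dL/T}).$$
Replacing $1/\hat q_j$ by $1/q_j$ in the centered marginal terms of $\mathbb L_T$ costs $O_{\mathbb P}(d\sqrt{L/T})$. Thus, uniformly in $w$,
$$\sqrt T(\hat\nu_g-\nu)=-T^{-1/2}\sum_t(\psi_t^*-\mathbb E\psi_t^*)+o_{\mathbb P}(1).$$
Here, with $e_j(w)=\int_0^1\mathbb P(S_1(x^w)=\{j\})dx$,
$$\psi_t^*(w)=\int_0^1g^{\mathbf q}(S_t(x^w)\cap O_t)\,dx+\sum_{j\in O_t}\frac{Y_{tj}(w)-\mathbb EY_{tj}(w)+e_j(w)}{q_j}.\tag{3.5}$$
These processes are i.i.d. Lemma B.2 applies as in Proposition 1(ii), with the $e_j$ as $d$ further parameters and $M\lesssim d$.

Finally $\sum_je_j\le1$, so the terms in $e_j$ have variance $\sum_je_j^2(1-q_j)/q_j\le1$. As in Lemma 1, the other terms have standard deviation at most $1+\sqrt2(\sigma_0+1/2)$. $\square$

# Conclusion

A functional central limit theorem for the Madogram does not require complete rows. The factor $1/p$ of hybrid estimation can be replaced by the cost $V^*(P)$, which equals one for independent stations observed at least half of the time. Below one half, the cost is exponential in $d$, and the parametric rate is lost once $d\gg\log T$.

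Our optimality statements concern the worst case over copulas, and we do not claim efficiency at each copula. We have not optimized the exponent $1/11$ or the powers of $d$ in Theorems 1 and 2. For unknown dependent mechanisms, computing a suitable kernel in polynomial time is left open.

# Appendix A. Study of the Pickands dependence function

The bivariate Pickands functions control the smoothness of the whole copula.

**Lemma A.1.** *Under Assumption A, $\dot C_j(u)$ exists when $0<u_j<1$. Let $u,v\in[0,1]^d$, $0<h\le1/8$, and $I=\{j:|v_j-u_j|\le h(u_j\wedge(1-u_j))\}$. Then*
$$\Big|C(v)-C(u)-\sum_j\dot C_j(u)(v_j-u_j)\Big|\lesssim\sum_{j\notin I}|v_j-u_j|+d\{h+\omega(h)\}\|v-u\|_1.$$

**Proof.** For $x_j>0$, the one-sided derivatives of $\ell$ in $x_j$ are $\mathbb E[W_j1\{x_jW_j>\max_{k\ne j}x_kW_k\}]$ and the same expression with $\ge$. Applied to pairs, this shows that Assumption A forces $\mathbb E[W_j1\{x_jW_j=x_kW_k\}]=0$. Hence
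$$\dot\ell_j(x)=\mathbb E\Big[W_j\prod_{k\ne j}1\{x_kW_k<x_jW_j\}\Big],\qquad\kappa_{jk}(y)=\mathbb E[W_j1\{yW_k<W_j\}].$$
With $\kappa_{jk}(0)=1$, it follows that
$$|\dot\ell_j(y)-\dot\ell_j(x)|\le\sum_{k\ne j}|\kappa_{jk}(y_k/y_j)-\kappa_{jk}(x_k/x_j)|.$$

Move from $u$ to $v$ by first changing the coordinates in $I$ along a segment. If some $u_k=0$, then $C$ vanishes on this segment and all $\dot C_j(u)$ vanish.

Otherwise, let $z$ be on the segment, and put $x=-\log u$ and $y=-\log z$. Then $|y_k-x_k|\le\min(2h,4hx_k)$. Each nonzero ratio $x_k/x_j$ thus changes by a factor between $e^{-16h}$ and $e^{16h}$. We have $\dot C_j(z)=e^{y_j-\ell(y)}\dot\ell_j(y)$, with both factors in $[0,1]$, and $\omega(16h)\le16\omega(h)$. Therefore
$$|\dot C_j(z)-\dot C_j(u)|\lesssim d\{h+\omega(h)\}$$
for each moving coordinate. Integrating along the segment gives the second term of the bound. The other coordinates contribute at most $2\sum_{j\notin I}|v_j-u_j|$, because $C$ is 1-Lipschitz in each argument. $\square$

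# Appendix B. Auxiliary results

**Lemma B.1.** *Let $m,k\le T$ and $T\ge3$. Let $(U_t,f_t)$, $t\le m$, be independent, where $U_t\in[0,1]^k$ has uniform margins and $f_t$ is a set function bounded by $1$. Put $\alpha(v)=\sum_t\{f_t(S_t(v))-\mathbb Ef_t(S_t(v))\}$. With probability at least $1-T^{-3}$, for all $v,v'$,*
$$|\alpha(v)-\alpha(v')|\lesssim\sqrt{mkL\,(\|v-v'\|_1\wedge1)}+kL.$$
*If the $f_t(\emptyset)$ are deterministic, then $\alpha(1,\dots,1)=0$, so this also bounds $\|\alpha\|_\infty$.*

**Proof.** Each centered increment is bounded by $4$ and has variance at most $4(\|v-v'\|_1\wedge1)$. Bernstein's inequality and a union bound give the claim for the $(T+1)^{2k}$ pairs of points of the grid of mesh $1/T$, outside an event of probability $T^{-3}/2$.

Outside another such event, each of the $kT$ slabs $\{i/T\le u_j\le(i+1)/T\}$ contains $\lesssim L$ of the points $U_t$. Rounding $v$ to the grid then changes $\alpha(v)$ by $\lesssim kL$. It changes $\|v-v'\|_1$ by at most $k/T$, which the term $kL$ also absorbs. $\square$

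The next lemma uses the smooth maximum method of [Chatterjee, 2005] and [Chernozhukov et al., 2014].

**Lemma B.2.** *Let $\psi_1,\dots,\psi_T$ be independent centered continuous processes on $[0,1]^k$. Suppose that $|\psi_t|\le M$ and, for all $\delta>0$,*
$$\mathbb E\sup_{\|\theta-\theta'\|_\infty\le\delta}|\psi_t(\theta)-\psi_t(\theta')|\le M\sqrt\delta.$$
*There is a continuous centered Gaussian process $Z$ with the covariance of $T^{-1/2}\sum_t\psi_t$, and*
$$\mathfrak d\Big(T^{-1/2}\sum_t\psi_t,\,Z\Big)\lesssim M(kL)^{2/3}T^{-1/6}.$$

**Proof.** The canonical metric is $\lesssim M\|\theta-\theta'\|_\infty^{1/4}$. Dudley's entropy bound gives a continuous version of $Z$, with expected oscillation $\lesssim M\sqrt{kL/T}$ at scale $T^{-2}$. At the same scale, the expected oscillation of the normalized sum is at most $M/\sqrt T$. We may therefore round $\theta$ to the grid of mesh $T^{-2}$. Then $\Phi$ becomes a maximum of at most $n=2(T^2+1)^k$ terms $\pm z(\theta_i)-b_i$.

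Replace $\max_ix_i$ by $\eta\log\sum_ie^{x_i/\eta}$, and smooth $\varphi$ at scale $\eta\log n$. This costs $\lesssim\eta\log n$. The absolute third partial derivatives of the resulting function $F$ sum to $\lesssim\eta^{-2}$.

Now replace the summands one at a time, each by the sum of two independent copies divided by $\sqrt2$. The first two moments are preserved, so Taylor's formula shows that $\mathbb EF$ changes in total by $\lesssim M^3\eta^{-2}T^{-1/2}$. Repeat this operation. At stage $i$ there are $2^iT$ summands bounded by $M/\sqrt{2^iT}$, so the change is $\lesssim2^{-i/2}M^3\eta^{-2}T^{-1/2}$.

As $i\to\infty$, the sums converge in law to $Z$ on the grid, by the multivariate central limit theorem. The total error is thus $\lesssim\eta\log n+M^3\eta^{-2}T^{-1/2}$. Take $\eta=M(\sqrt T\log n)^{-1/3}$. $\square$
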